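# Unit-Cost Connectivity Interdiction with an Uncertain Budget and the Complexity of Rank-Weighted Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unit-cost connectivity interdiction asks for a cut that is lightest once its $b$ heaviest edges are deleted. We ask what happens if the cut must be chosen when only the distribution of $b$ is known. The expected remaining weight then has the form $\sum_i\alpha_iw_{(i)}$, where $w_{(i)}$ is the $i$-th largest weight in the cut. We study this objective for arbitrary coefficients $\alpha_i\ge0$.

When $\alpha$ is part of the input, we give an exact algorithm for $m$-edge multigraphs that takes time $m^{O(\log m)}$, up to a polynomial factor in the input length. Under the Exponential Time Hypothesis (ETH), the order of the exponent is optimal, already for binomial budgets. We then identify a growth condition on the dyadic block sums of $\alpha$ under which the problem is solvable in polynomial time. It covers, for example, budgets that are uniform on an interval. For fixed polynomial-time computable sequences $\alpha$, the condition is also necessary, assuming the almost-everywhere form of ETH.

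## 1 Introduction

Let $G=(V,E)$ be a connected undirected multigraph with $n\ge2$ vertices, $m$ edges and weights $w:E\to\mathbb Z_{>0}$. A *cut* is an edge set $\delta(X)$ with $\emptyset\ne X\subsetneq V$. In *connectivity interdiction*, also called the *$b$-free min-cut problem*, an interdictor picks a cut and deletes some of its edges at total cost at most $b$. The aim is to leave as little weight in the cut as possible. The following is known.

- Zenklusen [Zen14] solved the unit-cost case in polynomial time and gave a PTAS for general costs.
- Huang, Obscura Acosta and Yingchareonthawornchai [HOY26] gave an FPTAS and faster unit-cost algorithms. They truncate the weights so that an optimal cut becomes a $(2+\varepsilon)$-approximate min-cut, and then enumerate all such cuts.
- Cong and Tian [CT26] derived the truncation from Lagrangian duality and brought the factor strictly below 2.

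In this paper all deletion costs are one, so the interdictor deletes the $b$ heaviest edges of the cut. The truncation level in [HOY26] is tuned to $b$. Suppose, however, that the target must be selected before the resources for the attack are known. *Can one still find the best cut efficiently?*

Let $w_{(i)}(C)$ be the $i$-th largest weight in $C$, with $w_{(i)}(C)=0$ for $i>|C|$. The edge of rank $i$ survives exactly when $b<i$. For a random budget, the expected remaining weight of $C$ is therefore

$$f_\alpha(C)=\sum_{i\ge1}\alpha_i\,w_{(i)}(C),\qquad \alpha_i=\Pr[b<i].$$

The *rank-weighted min-cut problem* is to minimize $f_\alpha$ over all cuts, for arbitrary rationals $\alpha_i\ge0$. The $b$-free objective is the case $\alpha=(0,\dots,0,1,1,\dots)$. Up to scaling, uncertain budgets correspond to the nondecreasing vectors $(\alpha_1,\dots,\alpha_m)$.

We write $|I|$ for the bit length of the input. All algorithms are deterministic. ETH states that, for some $\varepsilon>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\varepsilon\nu})$. *Almost-everywhere ETH* states that, for some $\varepsilon>0$, no algorithm achieves this even for infinitely many values of $\nu$.

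### 1.1 Our Results and Techniques

We first determine the complexity when the coefficients are given with the graph.

**Theorem 1.** *Let $\alpha_1,\dots,\alpha_m$ be part of the input.*

1. *The rank-weighted min-cut problem can be solved exactly in time $m^{O(\log m)}\mathrm{poly}(|I|)$.*
2. *Under ETH, it cannot be approximated within a factor $2^m$ in time $m^{o(\log m)}\mathrm{poly}(|I|)$, even for a budget that takes $O(\log m)$ values.*
3. *Under ETH, it cannot be solved exactly in time $m^{o(\log m)}\mathrm{poly}(|I|)$, even for a budget distributed as $\mathrm{Bin}(T,1/2)$, where $T$ depends on the instance.*

Our main result describes which coefficients cause the superpolynomial running time. Define the dyadic block sums

$$s_j=\sum_{2^{j-1}\le i<2^j}\alpha_i\quad(j\ge1),\qquad s_j=0\quad(j\le0).$$

**Definition 1 (Tame coefficients).** Let $K\ge1$ be an integer. An index $j$ is a *$K$-surge* if
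$$s_j>K(s_{j-1}+\dots+s_{j-K}).$$
The sequence $\alpha$ is *$K$-tame* if it has at most $K$ $K$-surges. It is *tame* if it is $K$-tame for some $K$.

Finite vectors are padded with zeros. Every prefix of a $K$-tame sequence is then $K$-tame.

**Theorem 2.** *For every fixed $K$, the rank-weighted min-cut problem can be solved exactly in polynomial time on all inputs with $K$-tame coefficients.*

**Theorem 3 (Dichotomy).** *Fix a sequence $\alpha$ of nonnegative rationals whose first $m$ terms can be computed in time $\mathrm{poly}(m)$. Under almost-everywhere ETH, $f_\alpha$ can be minimized exactly over the cuts of a multigraph in polynomial time if and only if $\alpha$ is tame.*

*The weaker assumption $\mathrm{FPT}\ne\mathrm W[1]$ suffices if $\alpha_i>\alpha_{i+1}$ infinitely often. It also suffices if, for some constant $e$, the sequence is nonconstant on $[x,x^e]$ for every large $x$.*

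For example, $\alpha_i=i^{100}$ is tame, whereas $\alpha_i=i^{\lfloor\log_2i\rfloor}$ is not. Summing the edges whose ranks are powers of two gives a polynomial problem. Summing those whose ranks are factorials does not, unless $\mathrm{FPT}=\mathrm W[1]$. For interdiction we obtain the following.

**Corollary 1.** *Unit-cost interdiction with an uncertain budget is solvable in polynomial time if $b\ge b_0$ and $\Pr[b=i]$ is nonincreasing for $i\ge b_0$, where $b_0$ and the distribution may depend on the instance. This includes geometric budgets and budgets that are uniform on an interval.*

**Our Proof Method.** We follow the plan of [HOY26]: construct an auxiliary objective for which the optimal cut is near-minimum, then enumerate the near-minimum cuts. Truncation no longer suffices. For a uniform budget, there are instances in which *every* positive reweighting $w(e)\mapsto\psi(w(e))$ leaves the optimal cut a factor $\Omega(\sqrt{\log m})$ above the min-cut (Appendix 5.2). We therefore use a nonlinear auxiliary objective.

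**Definition 2 (Power cost).** For an integer $p\ge1$, a *$p$-th power cost* is a function on edge sets of the form
$$\Phi(F)=\sum_j\mu_j\,r_j(F)^p,$$
where $\mu_j\in\mathbb Q_{\ge0}$, $r_j:E\to\mathbb Q_{\ge0}$ and $r_j(F)=\sum_{e\in F}r_j(e)$. The terms are listed explicitly, and their number is unrestricted.

**Theorem 4.** *Fix integers $p,B\ge1$. Given $G$ and a $p$-th power cost $\Phi$, one can compute in polynomial time a list of cuts with the following property. If $\Phi(C)\ge1$ for every cut $C$, then the list contains every cut with $\Phi(C)\le B$.*

For tame coefficients, we construct polynomially many power costs, one of which makes an optimal cut near-minimum. In the other direction, each sufficiently strong surge can enforce a hard constraint on the cut, and many surges together encode a clique problem.

**Other Related Work.** The function $f_\alpha$ is the *ordered median* objective of location theory [NP05]; see [FPP13] for its use in combinatorial optimization. Guessing order statistics at geometrically spaced ranks is a standard tool in approximation algorithms for such objectives [CS19]. Drange et al. [DFGS25] study cuts with the heaviest or the lightest $k$ edges discounted. Connectivity interdiction in hypergraphs is studied in [CCZ26].

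Armon and Zwick [AZ06] solve global min-cut with a fixed number of criteria by adding the normalized criteria; see also [AMR17]. We use their device for Theorem 1(1). Its exponent grows with the number of criteria, which is unbounded in Theorem 2. Parallel-path graphs like those of Section 4 were used in [BCX20] to exhibit many Pareto-optimal cuts. A different cut problem, global label min-cut, is known to need quasi-polynomial time under ETH [JLM+22]. We know of no earlier classification of rank weights for global cuts.

### 1.2 Organization

Section 2 proves Theorem 4. Section 3 gives the algorithms of Theorems 1(1) and 2. Section 4 proves the lower bounds in Theorems 1 and 3. The appendix proves Corollary 1 and gives the example against reweighting.

## 2 Near-Minimum Cuts for Power Costs

**Proof Outline.** We group the vertices into classes, and $\Phi$ defines a random step from each class to its neighbors. For a cut of bounded cost, only a bounded number of disjoint classes have a noticeable probability of stepping across it. We guess the sides of those classes. When no such class is present, a linear program finds a safe contraction. This plays the role of the pendant pair in the min-cut algorithm of Nagamochi and Ibaraki [NI92].

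We use the constants
$$q=2p,\qquad\theta=\frac1{4q},\qquad\varepsilon=\frac{\theta^2}2,\qquad\eta=\frac{\varepsilon^q}{4B}.$$

**States.** A *state* consists of disjoint vertex sets $S\neq\emptyset$ and $T$, together with a partition of the remaining vertices into *free classes*. Its *nodes* are $S$, $T$ and the free classes. It is *consistent* with $X\subseteq V$ if $S\subseteq X$, $T\cap X=\emptyset$, and no free class is split by $X$.

We may assume $\Phi(\delta(U))\ge1$ for every free class $U$, since otherwise the hypothesis of Theorem 4 fails and we can stop. For a node $U'\ne U$, let $E(U,U')$ be the set of edges between $U$ and $U'$, and put
$$P(U,U')=\frac{\sum_j\mu_j\,r_j(\delta(U))^{p-1}\,r_j(E(U,U'))}{\Phi(\delta(U))}.$$
These numbers sum to one over $U'\ne U$. For a real vector $y$ on the nodes, define two vectors on the free classes:
$$\mathrm{err}_y(U)=\sum_{U'\ne U}P(U,U')\,|y_U-y_{U'}|,\qquad \mathrm{out}_y(U)=\sum_{U'\ne U}P(U,U')\,(y_U-y_{U'})^+.$$

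Fix a cut $C=\delta(X)$ with $\Phi(C)\le B$. Call a vertex set $U$ *heavy* if $\Phi(C\cap\delta(U))>\eta$.

**Lemma 1.** *A family of pairwise disjoint heavy sets has at most $2B/\eta$ members. If a state is consistent with $X$ and has no heavy free class, then the indicator vector $y$ of $X$ satisfies $\|\mathrm{err}_y\|_q^q\le\varepsilon^q/2$.*

*Proof.* Let $U$ range over pairwise disjoint sets. Each $r_j(C\cap\delta(U))$ is at most $r_j(C)$, and their sum is at most $2r_j(C)$. Hence
$$\sum_U\Phi(C\cap\delta(U))\le2\Phi(C)\le2B,$$
which gives the first claim. By Hölder's inequality,
$$\mathrm{err}_y(U)=\frac{\sum_j\mu_j\,r_j(\delta(U))^{p-1}r_j(C\cap\delta(U))}{\Phi(\delta(U))}\le\left(\frac{\Phi(C\cap\delta(U))}{\Phi(\delta(U))}\right)^{1/p}.$$
If no free class is heavy, it follows that $\|\mathrm{err}_y\|_q^q\le\sum_U\Phi(C\cap\delta(U))^2\le2B\eta=\varepsilon^q/2$. ∎

**Forced moves.** Let $\chi$ be the piecewise linear interpolation of $z^q$ on $[0,1]$ with mesh $\varepsilon^q/(2qn)$. Then $z^q\le\chi(z)\le z^q+\varepsilon^q/(2n)$. For a given state, define
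$$Y=\Big\{y\in[0,1]^{\text{nodes}}:\ y_S=1,\ y_T=0,\ \sum_{U\text{ free}}\chi(\mathrm{err}_y(U))\le\varepsilon^q\Big\}.$$
Since $\chi$ is convex and increasing, $Y$ has a linear description of polynomial size with auxiliary variables. Every $y\in Y$ has $\|\mathrm{err}_y\|_q\le\varepsilon$, and the indicator vector in Lemma 1 belongs to $Y$.

A *forced move* is one of the following operations.

- Add a free class $U$ to $S$, if no $y\in Y$ has $y_U=0$.
- Add a free class $U$ to $T$, if no $y\in Y$ has $y_U=1$.
- Merge two free classes $U,U'$, if no $y\in Y$ has $\{y_U,y_{U'}\}=\{0,1\}$.

Each condition can be tested by linear programming.

**Lemma 2.** *Every state with a free class admits a forced move.*

*Proof.* Suppose not. Call a nonzero vector $\varphi\ge0$ on the nodes *admissible* if
$$\varphi_S=\varphi_T=0\qquad\text{and}\qquad\|\mathrm{out}_\varphi\|_q\le\theta\max\varphi.$$
Admissible vectors exist. Indeed, for any free class $U$ there are $y,y'\in Y$ with $y_U=1$ and $y'_U=0$. The vector $\varphi=(y-y')^+$ vanishes on $S$ and $T$ and has maximum one. Also $\mathrm{out}_\varphi\le\mathrm{err}_y+\mathrm{err}_{y'}$, whose $q$-norm is at most $2\varepsilon\le\theta$.

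Choose an admissible $\varphi$ of minimal support, scaled so that $\max\varphi=\varphi_U=1$. Since $\mathrm{out}_\varphi(U)\le\theta$, some node $U'\ne U$ has $\varphi_{U'}\ge1-\theta$. Both $U$ and $U'$ are free. Merging them is not forced, so there is a vector $y$ with $y_U=1$, $y_{U'}=0$ and $\|\mathrm{err}_y\|_q\le\varepsilon$; we replace $y$ by $1-y$ if necessary. Put
$$\varphi^1=\min\{\varphi,(2y-1)^+\},\qquad\varphi^2=\min\{\varphi,(1-2y)^+\}.$$
These vectors have disjoint supports, with $\varphi^1_U=1$ and $\varphi^2_{U'}\ge1-\theta$. Each support is thus a nonempty proper subset of the support of $\varphi$. So neither vector is admissible:
$$\|\mathrm{out}_{\varphi^1}\|_q>\theta,\qquad\|\mathrm{out}_{\varphi^2}\|_q>\theta(1-\theta).$$
On the other hand, $\mathrm{out}_{\varphi^i}\le\mathrm{out}_\varphi+2\,\mathrm{err}_y$, and $\mathrm{out}_{\varphi^i}$ vanishes outside the support of $\varphi^i$. As the supports are disjoint,
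$$\theta^q+\theta^q(1-\theta)^q<\|\mathrm{out}_\varphi+2\,\mathrm{err}_y\|_q^q\le(\theta+\theta^2)^q.$$
This gives $7/4\le1+(1-\theta)^q<(1+\theta)^q\le e^{1/4}$, a contradiction. ∎

**Finishing the proof.**

*Proof of Theorem 4.* Start with $S=\{v_0\}$ for an arbitrary vertex $v_0$, with $T=\emptyset$ and singleton free classes. From each state with a free class, branch into one forced move and all *guesses*. A guess adds a free class to $S$ or to $T$. Allow at most $2B/\eta$ guesses along a branch. When no free class remains, output $\delta(S)$ if $T\ne\emptyset$.

Each move decreases the number of free classes. The search tree therefore has depth less than $n$ and at most $(2n^2+1)^{2B/\eta}$ leaves, and the running time is polynomial.

Let $C=\delta(X)$ have $\Phi(C)\le B$, where $v_0\in X$. Follow the branch that correctly guesses the side of a heavy free class whenever there is one, and takes the forced move otherwise. In the latter case the indicator of $X$ lies in $Y$, so the move preserves consistency. The guessed classes are disjoint and heavy, so by Lemma 1 the limit on guesses is respected. This branch outputs $C$. ∎

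## 3 Exact Algorithms for Rank-Weighted Cuts

For real $x\ge0$ and real $t$, let $A(x)=\sum_{i\le x}\alpha_i$ and $N_F(t)=|\{e\in F:w(e)>t\}|$. Then
$$f_\alpha(C)=\int_0^\infty A(N_C(t))\,dt.\tag{1}$$
Throughout this section, $C^*$ is an optimal cut with as few edges as possible. Theorem 2 rests on the following statement.

**Theorem 5.** *For every $K$ there are integers $p,B$ with the following property. From an instance with $K$-tame coefficients, one can compute in polynomial time a collection $\mathcal P$ of $p$-th power costs such that some $\Phi\in\mathcal P$ satisfies $\Phi(C^*)\le B$ and $\Phi(C)\ge1$ for all cuts $C$.*

> **Algorithm 1: Tame coefficients**
>
> **Input:** $(G,w,\alpha)$, where $\alpha$ is $K$-tame.
>
> 1. Compute the collection $\mathcal P$ of Theorem 5.
> 2. For each $\Phi\in\mathcal P$, compute the list of Theorem 4.
> 3. Return a listed cut that minimizes $f_\alpha$.

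**Running Time and Correctness.** The constants $p$ and $B$ depend only on $K$, so all steps take polynomial time. One of the lists contains $C^*$. Hence Theorem 5 implies Theorem 2. We now prove Theorem 5, and obtain Theorem 1(1) on the way.

### 3.1 Guessing Order Statistics

The *scale* of an integer $N\ge0$ is its number of binary digits, with zero having scale zero. If $N$ has scale $j$, then
$$s_1+\dots+s_{j-1}\le A(N)\le s_1+\dots+s_j.\tag{2}$$
Let $L=O(\log m)$ be the scale of $|C^*|$, and write $N^*=N_{C^*}$. For $0\le j\le L$, put
$$t_j=w_{(2^j)}(C^*),\qquad I_j=[t_j,t_{j-1}),$$
where $t_{-1}=\infty$. Note that $t_L=0$. The intervals $I_j$ partition $[0,\infty)$, and $N^*(t)$ has scale $j$ for $t\in I_j$.

For a set $J$ with $\{0,L\}\subseteq J\subseteq\{0,\dots,L\}$, define
$$\Phi_J(F)=\sum_{j\in J}\big(2^{1-j}N_F(t_j)\big)^p.$$

**Lemma 3.** *We have $\Phi_J(C^*)\le2^p|J|$. If a cut $C$ has $\Phi_J(C)<1$, then*

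*(i) $N_C(t)<2^{j-1}$ for all $j\in J$ and $t\ge t_j$, and in particular $N_C\le N^*$ on $I_j$ for $j\in J$;*

*(ii) $f_\alpha(C)>f_\alpha(C^*)$.*

*Proof.* The bound holds because $N^*(t_j)<2^j$. For (i), each term of $\Phi_J(C)$ is below one, and $N_C$ is nonincreasing and integral. Taking $j=L$ gives $|C|<2^{L-1}\le|C^*|$. By the choice of $C^*$, the cut $C$ is not optimal. ∎

*Proof of Theorem 1(1).* Take $p=1$ and $J=\{0,\dots,L\}$, so that $\Phi_J$ is an ordinary positive edge weighting. By (1), conclusions (i) and (ii) of Lemma 3 now contradict each other. Thus every cut has $\Phi_J(C)\ge1$, while $\Phi_J(C^*)\le2(L+1)$.

We try all $m^{O(\log m)}$ choices of $L,t_0,\dots,t_{L-1}$ and discard those whose min-cut value is below one. A graph has $n^{O(a)}$ cuts within a factor $a$ of the minimum [KS96], and cuts can be listed by increasing weight with polynomial delay [VY92]. For each remaining choice, we list the cuts of weight at most $2(L+1)$. We return the listed cut that is best under $f_\alpha$. ∎

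### 3.2 Scales Between Surges

Now let $\alpha$ be $K$-tame, and set $p=\lceil\log_2(2K+2)\rceil$. Let $J$ consist of $0$, $L$ and the $K$-surges between them, so $|J|\le K+2$. Call the other indices in $\{0,\dots,L\}$ *ordinary*. Put
$$\sigma_j=s_{j-1}+\dots+s_{j-K},\qquad\gamma_j=\sigma_j\,2^{p(K+1-j)},\qquad Z=\sum_{j\text{ ordinary}}\sigma_j|I_j|.$$
For ordinary $j$ we have $\sigma_{j+1}\le\sigma_j+s_j\le(K+1)\sigma_j$, and therefore
$$\gamma_{j+1}\le\gamma_j/2.\tag{3}$$

**Lemma 4.** *Every cut $C$ with $\Phi_J(C)<1$ satisfies*
$$\sum_{j\text{ ordinary}}\gamma_j\int_{I_j}N_C(t)^p\,dt>Z.$$

*Proof.* We claim that, for ordinary $j$ and $t\in I_j$,
$$A(N_C(t))-A(N^*(t))\le\gamma_jN_C(t)^p-\sigma_j.\tag{4}$$
Let $i$ be the scale of $N_C(t)$. If $i=0$ or $i<j-K$, the left side is at most $-\sigma_j$ by (2). Otherwise $N_C(t)\ge2^{i-1}$, so
$$\gamma_jN_C(t)^p\ge(K+1)^{i-j+K}\sigma_j\ge\sigma_j.$$
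This proves (4) when $i<j$, as its left side is then nonpositive.

Suppose $i\ge j$. Lemma 3(i), applied to the first element of $J$ above $j$, shows that all of $j,\dots,i$ are ordinary. Each index $h$ in this range satisfies
$$s_h\le K\sigma_h\le K(\sigma_j+s_j+\dots+s_{h-1}).$$
By induction, $\sigma_j+s_j+\dots+s_i\le(K+1)^{i-j+1}\sigma_j$. By (2), the left side of (4) is at most $s_j+\dots+s_i$, and (4) follows.

Now integrate (4) and use (1). The intervals $I_j$ with $j\in J$ contribute at most zero to $f_\alpha(C)-f_\alpha(C^*)$, and this difference is positive, both by Lemma 3. ∎

We cannot afford to guess the endpoints of all the intervals $I_j$. The next lemma lets us cover them by suitable larger intervals using $O(\log m)$ bits in total.

**Lemma 5.** *Given rationals $0<a_1\le\dots\le a_\ell$ and an integer $R\ge1$, one can list at most $4\cdot10^\ell R^2$ nonnegative rational vectors, in polynomial time per vector, with the following property. For every convex function $M$ on $[0,\infty)$ with $M(0)=0$ and all slopes in $[1,R]$, some listed vector $x$ satisfies $a_i\le M(x_i)\le2a_i$ for all $i$.*

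*Proof.* Let $\rho_i$ be the average slope of the concave function $M^{-1}$ on $[a_i,2a_i]$. Then $1\ge\rho_1\ge\dots\ge\rho_\ell\ge1/R$. Round $\rho_i$ down to a power of two $g_i$, and put $g_0=1$ and $x_0=0$. Define
$$x_i=x_{i-1}+k_ig_ia_i,$$
where $k_i$ is the least nonnegative integer for which $M(x_i)\ge a_i$.

We have $M(x_i)\le2a_i$. For $k_i=0$ this follows by induction. For $k_i>0$ it follows from $x_i<M^{-1}(a_i)+g_ia_i\le M^{-1}(2a_i)$.

For $i\ge2$, concavity gives
$$x_i-x_{i-1}\le M^{-1}(2a_i)-M^{-1}(a_{i-1})\le2a_i\rho_{i-1}\le4a_ig_{i-1},$$
and also $x_1\le2a_1$. Thus $k_i\le4g_{i-1}/g_i$ for all $i$.

The vector $x$ is determined by $(g_i)$ and $(k_i)$. There are at most $2^\ell\cdot2R$ nonincreasing sequences of $\ell$ powers of two in $(1/(2R),1]$. For each, the number of choices of $(k_i)$ is at most $\prod_i(5g_{i-1}/g_i)\le5^\ell\cdot2R$. We list them all. ∎

*Proof of Theorem 5.* We describe one suitable $\Phi$ and then count the choices needed to specify it.

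If $Z=0$, the sum in Lemma 4 vanishes for every cut. Hence no cut has $\Phi_J(C)<1$, and we take $\Phi=\Phi_J$. Assume from now on that $Z>0$.

For ordinary $j$, let $j^-$ be the last element of $J$ below $j$. Put $\tau_j=t_{j^-}$ and
$$M_j(x)=\int_{\tau_j-x}^{\tau_j}N^*(t)^p\,dt.$$
This function is convex. Its slopes lie in $[1,m^p]$, because $\tau_j\le t_0$. It is the same function for all $j$ in a run of consecutive ordinary indices, and there are at most $K+1$ such runs. By (3),
$$\sum_{j\text{ ord.}}\gamma_jM_j(\tau_j-t_j)\le\sum_{j\text{ ord.}}\gamma_j\sum_{j^-<i\le j}2^{pi}|I_i|\le\sum_{i\text{ ord.}}2\gamma_i2^{pi}|I_i|=B_0Z,$$
where $B_0=2^{p(K+1)+1}$.

Let $Z'$ be the power of two in $(Z/2,Z]$. From here on, $j$ ranges over the ordinary indices with $\gamma_j>0$. Set
$$z_j=\left\lfloor\frac{L\gamma_jM_j(\tau_j-t_j)}{Z'}\right\rfloor+1,\qquad a_j=\frac{z_jZ'}{L\gamma_j}.$$
Then $\sum_jz_j\le(2B_0+1)L$ and $a_j>M_j(\tau_j-t_j)$. Apply Lemma 5 to each run, with its targets $a_j$ sorted and $R=m^p$. One choice from each list gives numbers $x_j$ with $a_j\le M_j(x_j)\le2a_j$. In particular, $I_j\subseteq[\tau_j-x_j,\tau_j]$. Define
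$$\Phi(F)=\Phi_J(F)+\frac1{Z'}\sum_j\gamma_j\int_{\tau_j-x_j}^{\tau_j}N_F(t)^p\,dt.$$
Splitting the integrals at the edge weights expresses $\Phi$ as a $p$-th power cost with $O(mL)$ terms. Lemma 4 gives $\Phi(C)\ge1$ for every cut. Moreover,
$$\Phi(C^*)\le2^p(K+2)+\frac2L\sum_jz_j\le2^p(K+2)+4B_0+2=:B.$$

Finally, $\Phi$ is determined by the following choices.

- The number $L$ and the values $t_j$ for $j\in J$: at most $m^{O(K)}$ choices.
- The power $Z'$, or the fact that $Z=0$: $O(|I|)$ choices. Indeed, a positive $Z$ lies between the least positive $\alpha_i$ and $A(m)\max_ew(e)$.
- The positive integers $z_j$: at most $2^{(2B_0+1)L}$ choices.
- The numbers $x_j$: at most $(4\cdot10^Lm^{2p})^{K+1}$ choices.

As $L=O(\log m)$, the total is polynomial for fixed $K$. We let $\mathcal P$ contain the power cost given by each combination. ∎

## 4 Lower Bounds

We reduce from the following *selection problem*. Given functions $Q_{ii'}:[d]^2\to\{0,1\}$ for $1\le i<i'\le k$, where $k,d\ge 2$, decide whether some $x\in[d]^k$ satisfies
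$$Q(x):=\sum_{i<i'}Q_{ii'}(x_i,x_{i'})=0.$$
This is Multicolored Clique, which is W[1]-hard with parameter $k$ [FHRV09].

It also expresses 3-coloring of a $\nu$-vertex graph, with $d=3^{\lceil\nu/k\rceil}$. Split the vertices into $k$ groups and let $x_i$ encode a coloring of group $i$. Let $Q_{ii'}$ detect a monochromatic edge in the union of groups $i$ and $i'$. Under ETH, 3-coloring has no $2^{o(\nu)}$-time algorithm [IPZ01]. Taking $k=\lceil\sqrt\nu\rceil$ gives:

$(\ast)$ *Under ETH, selection with $d=3^k$ cannot be solved in time $2^{o(k^2)}$.*

The constructions below use rational weights of polynomial bit length, which we scale to integers.

### 4.1 Encoding a Selection by a Cut

The *skeleton* consists of $k$ internally disjoint paths $v_{i,0},\dots,v_{i,d}$ with common ends $v^-=v_{i,0}$ and $v^+=v_{i,d}$. The *link* $(i,a)$ is the pair $v_{i,a-1}v_{i,a}$. For $x\in[d]^k$, let $S_x=\{v_{i,a}:a<x_i\}$. The cut $\delta(S_x)$ crosses exactly the links $(i,x_i)$, and we call it *transversal*. The numbers of crossed links on the $k$ paths all have the same parity. Hence every non-transversal cut crosses some path at least twice.

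The next lemma is an instance of the known representation of Monge functions by cuts; see, e.g., [Ish03].

**Lemma 6.** *In time $\mathrm{poly}(k,d)$ one can construct a multigraph $H$ on the skeleton's vertices and an integer $c\ge2(kd)^2$ such that, for all $x\in[d]^k$,*
$$|\delta_H(S_x)|=c+2Q(x)-2\Big(\sum_ix_i\Big)^2.$$

*Proof.* For $i<i'$, let $R(a,a')=Q_{ii'}(a,a')-2aa'$. Its mixed differences
$$\beta_{aa'}=R(a+1,a'+1)-R(a+1,a')-R(a,a'+1)+R(a,a')$$
lie in $\{-4,\dots,0\}$. Let $z_{ia}$ indicate that $v_{i,a}\in S_x$. By telescoping,
$$R(x_i,x_{i'})=R(x_i,1)+R(1,x_{i'})-R(1,1)+\sum_{a,a'\in[d-1]}\beta_{aa'}z_{ia}z_{i'a'}.$$
For $\beta\le0$ and binary $z,z'$, we have $2\beta zz'=|\beta|\,|z-z'|+\beta(z+z')$. Join $v_{i,a}$ and $v_{i',a'}$ by $|\beta_{aa'}|$ edges, for all $i<i'$ and all $a,a'\in[d-1]$.

Then $2Q(x)-2(\sum_ix_i)^2$ equals the number of these edges in the cut plus a sum $\sum_iu_i(x_i)$, where the $u_i$ are polynomially bounded integer functions. Add a sufficiently large, polynomially bounded constant to each $u_i$, and put $u_i(a)$ edges on link $(i,a)$. ∎

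*Proof of Theorem 1(2).* For each $y\in\{k,\dots,kd\}$, we build a graph with $\kappa=k+3$ layers of edges and a bound $b_\ell$ for each layer.

| Layer $\ell$ | Edges | Bound $b_\ell$ |
|---|---|---|
| $\ell\le k$ | $2^{\ell-1}$ on each link of path $\ell$ | $2^\ell-1$ |
| $k+1$ | $a$ on each link $(i,a)$ | $b_k+y$ |
| $k+2$ | $2(d-a)$ on each link $(i,a)$ | $b_k+2kd-y$ |
| $k+3$ | the edges of $H$ | $b_{k+2}+c-2y^2$ |

Call a cut *good* if, for every $\ell$, it has at most $b_\ell$ edges in layers $1,\dots,\ell$ together. The first $k$ conditions hold exactly for the transversal cuts $\delta(S_x)$. The next two say that $\sum_ix_i\le y$ and $\sum_ix_i\ge y$. The last then says that $Q(x)=0$. So the selection instance is positive if and only if a good cut exists for some $y$.

Let $\Lambda=2^{m+1}\kappa m$. Give the edges of layer $\ell$ weight $\Lambda^{\kappa-\ell}$. Draw $\ell$ with probability proportional to $\Lambda^\ell$, and let the budget be $b_\ell$. Ignoring the normalizing factor, a good cut has expected remaining weight at most $\kappa m\Lambda^{\kappa-1}$. Any other cut, under some budget $b_\ell$, retains an edge of layer at most $\ell$, and so has expected remaining weight at least $\Lambda^\kappa$. Thus a $2^m$-approximation finds a good cut whenever one exists.

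For $d=3^k$, both $m$ and $|I|$ are $2^{\Theta(k)}$, and $\kappa=O(\log m)$. The claim follows from $(\ast)$. ∎

### 4.2 Forcing Transversal Cuts with Given Coefficients

In the remaining reductions we cannot choose $\alpha$. Call a positive integer $h$ a *$D$-cliff* if
$$A(7h/4)-A(h)>D\,\big(A(h)-A(h/D)\big).$$

**Lemma 7.** *If $\alpha$ is not tame, then it has infinitely many $D$-cliffs for every integer $D\ge2$.*

*Proof.* Let $K=(D+1)^2$. There are infinitely many $K$-surges. Otherwise $\alpha$ would be $K'$-tame for large $K'$, since a $K'$-surge with $K'\ge K$ is also a $K$-surge. For a large $K$-surge $j$, put
$$e_0=2^{j-K-1}-1,\qquad e_1=2^{j-1}-1,\qquad e_2=\lfloor3e_1/2\rfloor,\qquad e_3=2^j-1.$$
For $i=1,2$ we have $e_0\le e_i/D$ and $e_{i+1}\le7e_i/4$. So if $e_i$ is not a $D$-cliff, then
$$A(e_{i+1})-A(e_0)\le(D+1)\big(A(e_i)-A(e_0)\big).$$
If neither $e_1$ nor $e_2$ were a $D$-cliff, we would get $s_j\le A(e_3)-A(e_0)\le K(s_{j-1}+\dots+s_{j-K})$. This contradicts the choice of $j$. ∎

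A *$k$-staircase* is a sequence of $32k$-cliffs $h_1,\dots,h_k$ with $h_1\ge32k$ and $h_i\ge32h_{i-1}$. Its *height* is $h_k$. By Lemma 7, a non-tame sequence has $k$-staircases of arbitrarily large height, and they can be found by exhaustive search.

**Lemma 8.** *Suppose we are given a $k$-staircase of height $h$ and a nonempty set $F$ of positively weighted edges on the skeleton's vertices. We can efficiently add at most $kdh$ edges so that every optimal cut is transversal, and every transversal cut $C$ satisfies*
$$f_\alpha(C)=\mathrm{const}+\sum_{i\ge1}\alpha_{h+i}\,w_{(i)}(C\cap F).$$

*Proof.* Let $D=32k$ and $h_0=0$. For each $i\le k$, add $\lceil h_i/D\rceil$ edges of *level* $i$ on every link. On every link of path $i$, add a further
$$h_i-h_{i-1}-k\lceil h_i/D\rceil\ \ge\ 7h_i/8$$
edges of level $i$. Let $\#_i(C)$ count the edges of $C$ of level at most $i$. Then:

- every cut has $\#_i(C)\ge h_i/D$;
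- a transversal cut has $\#_i(C)=h_i$;
- a cut that crosses path $i$ at least twice has $\#_i(C)\ge7h_i/4$.

Let $W$ be the largest weight in $F$, and let $m$ be the total number of edges. Put
$$\Lambda=2WA(m)+2,\qquad\Delta_i=\frac{\Lambda}{A(7h_i/4)-A(h_i)}.$$
Give the edges of level $i$ weight $W+\Delta_i+\dots+\Delta_k$. By (1),
$$f_\alpha(C)=\sum_{i=1}^k\Delta_iA(\#_i(C))+\int_0^WA(N_C(t))\,dt.$$
Compare a non-transversal cut with a transversal one. One term of the sum is larger by at least $\Lambda$. By the cliff inequality, no term is smaller by more than $\Lambda/D$. The sum is thus larger by at least $\Lambda/2$, which exceeds the maximum value $WA(m)$ of the integral. So optimal cuts are transversal.

In a transversal cut, the added edges occupy the first $h$ ranks and always have the same weights. This gives the formula. ∎

### 4.3 Descents and Ascents

Call $r$ a *descent* if $\alpha_r>\alpha_{r+1}$, and an *ascent* if $\alpha_r<\alpha_{r+1}$. Descents let us test equalities directly.

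**Lemma 9.** *Let $\alpha$ be as in Theorem 3, not tame, and with infinitely many descents. If $f_\alpha$ can be minimized over cuts in polynomial time, then $\mathrm{FPT}=\mathrm W[1]$.*

*Proof.* We first rewrite the selection instance. For each pair $i<i'$, add a variable that ranges over the pairs on which $Q_{ii'}$ vanishes, and reject if there are none. Require its two coordinates to equal $x_i$ and $x_{i'}$. Pad all domains to size $d^2$ by repeating values. We now have $k'=O(k^2)$ variables and $O(k^2)$ constraints of the form $\pi(x_i)=\pi'(x_{i'})$, where $\pi,\pi':[d^2]\to[d]$.

Take the skeleton for these $k'$ variables and a $k'$-staircase of height $h$. Assign to each constraint two descents $r,r'>h$, so that all the pairs $\{r,r+1\}$ and $\{r',r'+1\}$ are disjoint. Each rank from $h+1$ to the last rank in such a pair receives a *slot*. A slot consists of one edge of $F$ on every link of one path.

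For the constraint $\pi(x_i)=\pi'(x_{i'})$, slot $r$ lies on path $i$ and slot $r+1$ lies on path $i'$. Their weights on link number $a$ are, respectively,
$$U_r+\frac{\pi(a)}{\alpha_r+\alpha_{r+1}}\qquad\text{and}\qquad U_r+\frac{\pi'(a)}{\alpha_r+\alpha_{r+1}}.$$
Slots $r'$ and $r'+1$ are defined in the same way, using $-\pi$ and $-\pi'$. Every other slot $\rho$ lies on path 1 and has constant weight $U_\rho$. We choose the numbers $U$ large, decreasing and widely spaced. Then in a transversal cut each slot occupies its own rank, except that the two slots of a pair may swap.

Write $\pi=\pi(x_i)$, $\pi'=\pi'(x_{i'})$ and $\lambda_r=(\alpha_r-\alpha_{r+1})/(\alpha_r+\alpha_{r+1})>0$. Up to constants, the two pairs of slots contribute
$$\tfrac12\big(\pi+\pi'+\lambda_r|\pi-\pi'|\big)\qquad\text{and}\qquad\tfrac12\big(-\pi-\pi'+\lambda_{r'}|\pi-\pi'|\big).$$
Their sum is a positive multiple of $|\pi-\pi'|$. After we apply Lemma 8, an optimal cut therefore satisfies all constraints whenever this is possible. The reduction takes time $g(k)\,\mathrm{poly}(d)$ for a computable function $g$. ∎

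Without descents, a single large ascent suffices. We use it to fix $\sum_ix_i$, which neutralizes the square in Lemma 6.

**Lemma 10.** *Suppose we are given a $k$-staircase of height $h$, with $\alpha$ positive and nondecreasing from index $h$ on, and an ascent $r\ge h+k+kd$. Then selection reduces to at most $kd$ instances of minimizing $f_\alpha$, each with $m=\mathrm{poly}(r)$ edges. The reduction takes time polynomial in $r$ and the bit length of $\alpha_1,\dots,\alpha_m$.*

*Proof.* Let $\bar\alpha=(\alpha_r+\alpha_{r+1})/2$, and let $\Delta>0$ be specified below. For each $y\in\{k,\dots,kd\}$, apply Lemma 8 to the set $F$ formed by three groups of edges.

1. On each link $(i,a)$, put one edge of weight $U_i-\Delta\bar\alpha a/\alpha_{h+i}$. Choose the $U_i$ so that these weights exceed $1+\Delta$, and those on path $i$ exceed those on path $i+1$.
2. Put $a$ edges on each link $(i,a)$, and $r-h-k-y$ edges between $v^-$ and $v^+$, all of weight $1+\Delta$.
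3. Add the edges of $H$ from Lemma 6, with weight one.

Let $\xi=\sum_ix_i-y$. In $\delta(S_x)$, the first group occupies ranks $h+1,\dots,h+k$, and the second group ends at rank $r+\xi$. Hence
$$f_\alpha(\delta(S_x))=\mathrm{const}+\Delta\big(A(r+\xi)-\bar\alpha\xi\big)+A\big(r+\xi+|\delta_H(S_x)|\big).$$
By the monotonicity of $\alpha$,
$$A(r+\xi)-\bar\alpha\xi\ge A(r)+|\xi|(\alpha_{r+1}-\alpha_r)/2.$$
Take $\Delta=(2A(m)+2)/(\alpha_{r+1}-\alpha_r)$. Since $\xi=0$ is attainable, every optimal cut has $\xi=0$. As $A$ is strictly increasing on the integers beyond $h$, an optimal cut minimizes $|\delta_H(S_x)|$ subject to $\sum_ix_i=y$. By Lemma 6, it minimizes $Q(x)$ under the same condition. Trying all $y$ solves the selection instance. ∎

*Proof of Theorem 1(3).* Let $d=3^k$, $h_i=32^ik$, $r=h_k+k+kd$ and $T=6r$. Take $\alpha_i=\Pr[\mathrm{Bin}(T,1/2)<i]$. This sequence is positive and nondecreasing, and $r$ is an ascent.

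For $1\le i\le T/3$ we have $\binom Ti\ge2\binom T{i-1}$, and hence $\alpha_{i+1}\ge2\alpha_i$. Since $7h_k/4\le T/3$, each $h\in\{h_1,\dots,h_k\}$ satisfies
$$A(7h/4)-A(h)\ge2^{3h/4}\alpha_h>64k\,\alpha_h\ge32k\,A(h).$$
Thus $h_1,\dots,h_k$ is a $k$-staircase. Lemma 10 produces $2^{O(k)}$ instances of size $2^{O(k)}$, and $(\ast)$ completes the proof. ∎

*Proof of Theorem 3.* Tame sequences are handled by Theorem 2. Suppose that $\alpha$ is not tame and that $f_\alpha$ can be minimized in polynomial time. If there are infinitely many descents, Lemma 9 gives $\mathrm{FPT}=\mathrm W[1]$, which also contradicts ETH.

Otherwise $\alpha$ is eventually nondecreasing. It is not eventually constant, because such sequences are tame. So it is eventually positive and has infinitely many ascents. For each $k$, fix a $k$-staircase whose height $h$ is large enough for Lemma 10. Given an ascent $r\ge h+k+kd$, selection can then be solved in time $O(r^{c_0})$, where $c_0$ does not depend on $k$.

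If every interval $[x,x^e]$ with $x$ large contains an ascent, we can find such an $r$ of size $g(k)\,\mathrm{poly}(d)$, with $g$ computable. This again gives $\mathrm{FPT}=\mathrm W[1]$.

In general, fix $\zeta>0$. By the sparsification lemma and the standard reduction to 3-coloring [IPZ01], a 3-CNF formula on $\nu$ variables reduces in time $2^{\zeta\nu}\mathrm{poly}(\nu)$ to at most $2^{\zeta\nu}$ coloring instances. Each has at most $c_1\nu$ vertices, where the integer $c_1$ depends only on $\zeta$. Fix $k\ge2$ with $c_0c_1\log_23\le\zeta k$, and put
$$R(\nu)=h+k+k\,3^{\lceil c_1\nu/k\rceil}.$$
Since $R$ is unbounded and $R(\nu+1)\le3^{c_1}R(\nu)$, infinitely many of the intervals $[R(\nu),3^{c_1}R(\nu)]$ contain an ascent. We may take $c_0$ large enough, from the outset, to cover the time for finding it. For these $\nu$, each coloring instance is solved in time $O(2^{\zeta\nu})$, and the formula is decided in time $2^{2\zeta\nu}\mathrm{poly}(\nu)$. As $\zeta$ is arbitrary, almost-everywhere ETH fails. ∎

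## 5 Appendix

### 5.1 Proof of Corollary 1

The sequence $\alpha_i=\Pr[b<i]$ vanishes for $i\le b_0$, and it is concave and nondecreasing for $i\ge b_0$. For $i\ge\max\{1,2b_0\}$, it follows that
$$\alpha_{2i}\le\alpha_{2i+1}\le\frac{2i+1-b_0}{i-b_0}\,\alpha_i\le6\alpha_i.$$
Hence $s_j\le12s_{j-1}$ whenever $j\ge2$ and $2^j\ge8b_0$. Also $s_j=0$ whenever $2^j\le b_0$. At most four indices remain, so $\alpha$ is 12-tame and Theorem 2 applies. ∎

### 5.2 Reweighting Does Not Suffice

Let the budget be uniform on $\{0,\dots,m-1\}$. After scaling, $\alpha_i=i$, so $N^2/2\le A(N)\le N^2$ for integers $0\le N\le m$.

Let $L$ be a perfect square. For $j\in[L]$, an edge of *level* $j$ has weight $\sum_{i=j}^L16^{-i}$. Take a path whose $L+1$ links are bundles of parallel edges. Bundle $0$ has $4^j$ edges of level $j$ for every $j\in[L]$. For $j\ge1$, bundle $j$ has $2\sqrt L\cdot4^j$ edges, all of level $j$. Thus $L=\Theta(\log m)$.

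By (1), bundle $0$ has value at most $\sum_j16^{-j}(4^{j+1}/3)^2=16L/9$, while every other bundle has value at least $2L$. Every cut is a union of bundles, so bundle $0$ is the unique optimum.

Now give the edges of level $j$ any new weight $\psi_j>0$, and let $\mu=\min_j4^j\psi_j$. Bundle $0$ weighs at least $L\mu$, while some other bundle weighs $2\sqrt L\,\mu$. The optimal cut is therefore at least $\sqrt L/2=\Omega(\sqrt{\log m})$ times as heavy as the min-cut.
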